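\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}

\title{A Projection Scheme with the Sharp Ratio One Half for Positive Semidefinite Quadratic Maximization on the Real Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
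\maketitle

\begin{abstract}
We study the maximization of a positive semidefinite quadratic form over real $n$-by-$p$ matrices with orthonormal columns. A random matrix is drawn from the standard semidefinite relaxation, and the gradient of the objective at that matrix is projected onto the manifold. We prove that this single update attains, in expectation, at least one half of the value of the relaxation. The earlier guarantees over the real field were $1/3$ and $1/(2\sqrt2)$. For every fixed $\epsilon>0$, a deterministic version attains the ratio $1/2-\epsilon$ in polynomial time. By a hardness theorem of Bri\"et, Regev and Saket, no constant above $1/2$ is possible unless $\mathrm P=\mathrm{NP}$, so the approximation threshold of the problem is determined. The main step is to prove that the best constant in the noncommutative Khintchine inequality for the nuclear norm and random signs is $1/\sqrt2$. Haagerup and Musat had located this constant between $1/\sqrt3$ and $1/\sqrt2$.
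\end{abstract}

\section{Introduction}

The subject of this paper is the global quality of feasible points for the problem
\begin{equation}\label{prob}
\mF_{\max}:=\max_{X\in\R^{n\times p}}\ \mF(X)=\langle X,\mA X\rangle,\quad\text{s.t.}\quad X^{\T}X=I_p,
\end{equation}
where $p\le n$ and $\mA$ is a self-adjoint positive semidefinite linear operator on $\R^{n\times p}$. We write $\St$ for the feasible set, the real Stiefel manifold.

Instances of \eqref{prob} include the computation of a dominant eigenspace, the maximization of a sum of heterogeneous quadratic forms \cite{Bolla,GBB}, and the maximization of $\sum_k\tr(X^{\T}A_kXC_k)$ with $A_k,C_k\succeq0$. The problem also contains positive semidefinite quadratic maximization over the discrete cube \cite{CWP}. Exact quadratic optimization on $\St$ is NP-hard \cite{Nem,LLT}.

Jiang and Dai \cite{JD} unified many of the update schemes that keep the iterates on $\St$, among them the gradient projection, polar, QR and Cayley schemes. They left open which scheme is best at finding a global solution. Since exact solution is NP-hard, a natural worst-case form of their question is the following: what fraction of the global optimum can be guaranteed in polynomial time, and which way of restoring the constraint achieves it? Local optimality alone guarantees no positive fraction (see \S\ref{sec:fail}), and the known answers start from a semidefinite relaxation. Nemirovski \cite{Nem} and So \cite{So} obtained dimension-dependent bounds for a broader class of problems. Naor, Regev and Vidick \cite{NRV} obtained the ratio $1/(2\sqrt2)$ for a bilinear problem that includes \eqref{prob}. Cory-Wright and Pauphilet \cite{CWP} proved that the polar factor of a Gaussian sample attains $1/3$ of the value of the relaxation, and that this bound is tight for their scheme. Ratios above $1/2$ are NP-hard to achieve by the work of Bri\"et, Regev and Saket \cite{BRS}. For Hermitian forms over the complex field the ratio $1/2$ is attained \cite{Haa,HM,NRV}, but the proofs depend on complex phases. As far as we know, the real case has remained open.

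We close this gap. Firstly, we prove that for independent random signs $\xi_1,\dots,\xi_r$ and arbitrary matrices $W_a$, $B_a$ of a common size,
\begin{equation}\label{intro:kh}
\E\Big\|\sum_a\xi_aW_a\Big\|_*\ \ge\ \frac1{\sqrt2}\sum_a\langle W_a,B_a\rangle
\qquad\text{whenever}\qquad \sum_aB_a^{\T}B_a\preceq I,\quad \sum_aB_aB_a^{\T}\preceq I .
\end{equation}
This is the noncommutative Khintchine inequality of Lust-Piquard and Pisier \cite{LPP} with its best constant. For scalars it is Szarek's theorem \cite{Sza}. Haagerup and Musat \cite{HM} proved the constant $1/\sqrt2$ for complex Gaussian coefficients, and showed that for random signs the best constant lies in $[1/\sqrt3,1/\sqrt2]$.

Secondly, we deduce that projecting the \emph{gradient} at a sample from the relaxation, instead of the sample itself, attains the expected ratio $1/2$ for \eqref{prob}. This update is the long-step limit of the gradient projection scheme reviewed in \cite{JD}.

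Thirdly, we show that signs of bounded independence suffice, with an order of independence that does not depend on the dimensions. This gives a deterministic polynomial-time method with ratio $1/2-\epsilon$ for each fixed $\epsilon>0$. Together with \cite{BRS}, it shows that the approximation threshold of \eqref{prob} is $1/2$ unless $\mathrm P=\mathrm{NP}$.

Finally, we extend the guarantee to several orthogonality constraints and to quadratic polynomials that are nonnegative on the whole matrix space. For indefinite forms we obtain a bound relative to the range of the relaxation.

Section \ref{sec:pre} describes the relaxation and the earlier rounding schemes. Inequality \eqref{intro:kh} is proved in \S\ref{sec:kh}, and the method is analyzed in \S\ref{sec:alg}. Extensions are given in \S\ref{sec:ext}, and worst-case examples in \S\ref{sec:ex}. Two technical proofs are placed in the appendices.

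\medskip
\noindent{\it Notation:} We use $\langle A,B\rangle=\tr(A^{\T}B)$, the Frobenius norm $\|\cdot\|_{\F}$, and the nuclear norm $\|\cdot\|_*$, which is the sum of the singular values. For symmetric $Z$, the matrices $|Z|$ and $\sgn(Z)$ are obtained by applying these functions to the eigenvalues. If $W=U\Sigma V^{\T}$ is a thin singular value decomposition of $W\in\R^{n\times p}$, with $U\in\St$ and $V$ orthogonal, we put $\mP(W)=UV^{\T}$. This is a nearest point of $\St$ to $W$, and
\begin{equation}\label{polar}
\langle\mP(W),W\rangle=\|W\|_*=\max_{X\in\St}\langle X,W\rangle .
\end{equation}
For rank-deficient $W$, any measurable choice of the decomposition may be used. The vector $\xi$ is uniformly distributed on $\{-1,1\}^r$. For a tuple $(W_a)_{a=1}^r$ and $x\in\R^r$, we write $W(x)=\sum_ax_aW_a$.

\section{Preliminaries}\label{sec:pre}

\subsection{The semidefinite relaxation}

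Call a tuple $B_1,\dots,B_r\in\R^{n\times p}$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_aB_a^{\T}B_a\preceq I_p,\qquad \sum_aB_aB_a^{\T}\preceq I_n ,
\end{equation}
and call $\sum_a\mF(B_a)$ its \emph{value}. Let $v^*$ be the largest value of an admissible tuple of any length. A single point of $\St$ is admissible, so $\mF_{\max}\le v^*$.

Partition $\Gamma=\sum_a\vect(B_a)\vect(B_a)^{\T}$ into $n$-by-$n$ blocks $\Gamma_{ij}$, and identify $\mA$ with its matrix of order $np$. Then
\begin{equation}\label{sdp}
v^*=\max\Big\{\langle\mA,\Gamma\rangle:\ \Gamma\succeq0,\ \ [\tr\Gamma_{ij}]_{i,j=1}^p\preceq I_p,\ \ \sum_{i=1}^p\Gamma_{ii}\preceq I_n\Big\}.
\end{equation}
Factoring a feasible $\Gamma$ gives an admissible tuple with $r\le np$.

In \cite{BP,CWP}, the first constraint of \eqref{adm} is an equality. This does not change $v^*$. Indeed, let $S_p$ and $S_n$ be the slack matrices in \eqref{adm}, so that $\tr S_p\le\tr S_n$. If $S_p\neq0$, adding $S_p\otimes S_n/\tr S_n$ to $\Gamma$ removes the first slack, preserves feasibility and does not decrease the objective.

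\subsection{Overview of existing rounding schemes}\label{sec:old}

\emph{Projection of a sample.} The scheme of \cite{CWP} takes an optimal tuple and a standard Gaussian vector $g$, and returns $\mP(B(g))$. Its analysis uses the fourth moment bound $\E(B(g)B(g)^{\T})^2\preceq3I_n$ and its transposed counterpart, and the factor $3$ becomes the ratio $1/3$. The loss is real: whenever $p$ is a power of two, there are an instance and an optimal tuple for which $\mF(\mP(B(g)))=\frac{p+2}{3p}\,v^*$ almost surely \cite[Proposition 4]{CWP}.

\emph{Rounding through the complex field.} With complex Gaussian coefficients the factor $3$ improves to $2$, which is the source of the sharp complex results in \cite{HM}. The real algorithm of \cite{NRV} rounds over the complex field and then returns to real matrices, at the cost of a further factor $\sqrt2$.

To reach $1/2$ we therefore change the scheme, and we use an analysis that does not involve fourth moments.

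\section{A sharp inequality for the nuclear norm}\label{sec:kh}

By \eqref{polar}, the quality of the projection of a random matrix is governed by its expected nuclear norm. We prove the following bound for this quantity.

\begin{theorem}\label{thm:kh}
Let $W_1,\dots,W_r\in\R^{n\times p}$, and let $(B_a)$ be admissible. Then
\begin{equation}\label{kh}
\E\|W(\xi)\|_*\ \ge\ \frac1{\sqrt2}\sum_a\langle W_a,B_a\rangle .
\end{equation}
The inequality remains true if $\xi$ is replaced by a real standard Gaussian vector. It also holds for complex matrices, with conjugate transposes in \eqref{adm} and $\langle W,B\rangle=\operatorname{Re}\tr(W^*B)$. In each case, $1/\sqrt2$ is the largest constant valid for all $n$, $p$ and $r$.
\end{theorem}

It will suffice to treat symmetric matrices. We write them as
\begin{equation}\label{lyap}
W_a=\tfrac12(RZ_a+Z_aR),
\end{equation}
with a weight $R\succ0$ that is left undetermined for the moment. Given $R$, this Lyapunov equation has a unique solution $Z_a$, which is symmetric and depends continuously on $R$. Since $\sgn(Z(\xi))$ has spectral norm at most one,
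\begin{equation}\label{test}
\|W(\xi)\|_*\ \ge\ \langle W(\xi),\sgn(Z(\xi))\rangle=\tr\big(R\,|Z(\xi)|\big).
\end{equation}
Thus $\E\|W(\xi)\|_*\ge\langle R,M\rangle$, where $M=\E|Z(\xi)|$.

Factorizations of the form \eqref{lyap} were used for Khintchine inequalities by Pisier \cite{Pis}. The identity in \eqref{test} also underlies the analysis in \cite{CWP}, where the weight consists of optimal dual multipliers. The new point here is the choice of the weight. We bound only the Frobenius norm of $M$, and then select $R$ so that it is parallel to $M$, up to an arbitrarily small error.

\subsection{A bound in the Frobenius norm}

The next lemma adapts the Fourier argument of Lata{\l}a and Oleszkiewicz \cite{LO} to the matrix absolute value.

\begin{lemma}\label{lem:frob}
For real symmetric matrices $Z_1,\dots,Z_r$, the matrix $M=\E|Z(\xi)|$ satisfies
\[
\|M\|_{\F}^2\ \ge\ \frac12\sum_a\|Z_a\|_{\F}^2 .
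\]
\end{lemma}

\begin{proof}
We first recall an inequality of Araki and Yamagami \cite{AY}. Let $S$ and $S'$ be symmetric, with orthonormal eigenbases $(u_i)$, $(u'_j)$ and eigenvalues $(\lambda_i)$, $(\lambda'_j)$. Then
\begin{equation}\label{lip}
\big\||S|-|S'|\big\|_{\F}^2=\sum_{i,j}(|\lambda_i|-|\lambda'_j|)^2(u_i^{\T}u'_j)^2
\le\sum_{i,j}(\lambda_i-\lambda'_j)^2(u_i^{\T}u'_j)^2=\|S-S'\|_{\F}^2 .
\end{equation}

Put $\sigma^2=\sum_a\|Z_a\|_{\F}^2$, and expand
\[
|Z(\xi)|=\sum_{J\subseteq\{1,\dots,r\}}M_J\prod_{a\in J}\xi_a .
\]
Here $M_\emptyset=M$. Since $|Z(-\xi)|=|Z(\xi)|$, we have $M_J=0$ whenever $|J|$ is odd. Parseval's identity gives
\[
\sum_J\|M_J\|_{\F}^2=\E\|Z(\xi)\|_{\F}^2=\sigma^2 .
\]
Let $\xi^{(a)}$ be $\xi$ with its $a$-th sign reversed. By Parseval's identity and \eqref{lip},
\[
4\sum_J|J|\,\|M_J\|_{\F}^2=\sum_a\E\big\||Z(\xi)|-|Z(\xi^{(a)})|\big\|_{\F}^2\le\sum_a\|2Z_a\|_{\F}^2=4\sigma^2 .
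\]
Every nonempty $J$ with $M_J\ne0$ has at least two elements. Hence $2(\sigma^2-\|M\|_{\F}^2)\le\sigma^2$, which is the claim.
\end{proof}

\subsection{Choice of $R$}

\begin{lemma}\label{lem:fac}
Let $W_1,\dots,W_r$ be real symmetric matrices of order $d$, and let $\delta>0$. There are $R\succ0$ and symmetric $Z_1,\dots,Z_r$ satisfying \eqref{lyap} and
\begin{equation}\label{fac}
\|R\|_{\F}\Big(\sum_a\|Z_a\|_{\F}^2\Big)^{1/2}\ \le\ \sqrt2\,(1+\delta)\,\E\|W(\xi)\|_* .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that some $W_a$ is nonzero. Consider the compact convex set
\[
\mathcal K=\{T\in\R^{d\times d}:\ T=T^{\T}\succeq0,\ \|T\|_{\F}\le1\}.
\]
For $T\in\mathcal K$, let $R=T+\delta d^{-1/2}I_d$, solve \eqref{lyap} for $Z_1,\dots,Z_r$, and put $M(T)=\E|Z(\xi)|$. The matrix $M(T)$ is positive semidefinite and depends continuously on $T$. Some $Z_a$ is nonzero, so $M(T)\ne0$ by Lemma \ref{lem:frob}. Therefore
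\[
T\longmapsto M(T)/\|M(T)\|_{\F}
\]
is a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $T$. Take the corresponding $R$, $Z_a$ and $M=M(T)$. Then $\|R\|_{\F}\le1+\delta$, and \eqref{test} and Lemma \ref{lem:frob} give
\[
\E\|W(\xi)\|_*\ \ge\ \langle R,M\rangle\ \ge\ \langle T,M\rangle=\|M\|_{\F}\ \ge\ \frac1{\sqrt2}\Big(\sum_a\|Z_a\|_{\F}^2\Big)^{1/2}.
\]
These two estimates imply \eqref{fac}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kh}]
Suppose first that all $W_a$ and $B_a$ are real symmetric, so that $\sum_aB_a^2\preceq I$. Take $R$ and $Z_a$ from Lemma \ref{lem:fac}. We have $\langle W_a,B_a\rangle=\langle Z_a,B_aR\rangle$ and
\[
\sum_a\|B_aR\|_{\F}^2=\tr\Big(R\sum_aB_a^2\,R\Big)\le\|R\|_{\F}^2 .
\]
The Cauchy--Schwarz inequality and \eqref{fac} yield
\[
\sum_a\langle W_a,B_a\rangle\le\|R\|_{\F}\Big(\sum_a\|Z_a\|_{\F}^2\Big)^{1/2}\le\sqrt2\,(1+\delta)\,\E\|W(\xi)\|_* .
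\]
Letting $\delta\to0$ proves \eqref{kh} in this case.

For general real matrices, apply this to the symmetric dilations $\widehat W_a$ and $\widehat B_a$, where
\begin{equation}\label{dil}
\widehat W=\begin{bmatrix}0&W\\W^{\T}&0\end{bmatrix}.
\end{equation}
Dilation doubles nuclear norms and inner products, and \eqref{adm} says exactly that $\sum_a\widehat B_a^2\preceq I$.

For complex matrices, replace each matrix $W$ by its real form
\begin{equation}\label{realform}
\begin{bmatrix}\operatorname{Re}W&-\operatorname{Im}W\\ \operatorname{Im}W&\operatorname{Re}W\end{bmatrix}.
\end{equation}
This again doubles both sides of \eqref{kh} and preserves admissibility.

For Gaussian coefficients, replace each pair $(W_a,B_a)$ by $N$ copies of $(W_a,B_a)/\sqrt N$. Admissibility and the right side of \eqref{kh} are unchanged. As $N\to\infty$, the left side tends to $\E\|W(g)\|_*$ by the central limit theorem, because the second moments remain bounded.

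For signs, equality holds with the scalars $W_1=W_2=1$ and $B_1=B_2=1/\sqrt2$. Sharpness for Gaussian coefficients is checked in \S\ref{sec:gap}.
\end{proof}

\section{The gradient projection rounding method and its global guarantee}\label{sec:alg}

\subsection{The method}

For the maximization of $\mF$, the gradient projection scheme reviewed in \cite[\S2.1]{JD} is $\mP(X+2\tau\mA X)$. If $\mA X$ has full column rank, this tends to $\mP(\mA X)$ as $\tau\to\infty$. The limit is the familiar power step of \cite{Bolla,JNRS}. We take one such step from the matrix $B(\xi)$, which is in general infeasible.

\begin{algorithm}[Gradient projection rounding]\label{alg}\ 
\begin{description}
\item[Step 0] Compute an admissible tuple $(B_a)$ from an exact or approximate solution of \eqref{sdp}, and set $W_a=\mA B_a$.
\item[Step 1] Draw $\xi$ uniformly from $\{-1,1\}^r$.
\item[Step 2] Return $Y=\mP\big(\sum_a\xi_aW_a\big)$.
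\end{description}
\end{algorithm}

After Step 0, each sample costs $O(rnp)$ operations and one thin singular value decomposition. The fixed point of Lemma \ref{lem:fac} is used only in the analysis and is never computed.

\subsection{Approximation ratio}

\begin{theorem}\label{thm:main}
Let $\mA\succeq0$, and let $(B_a)$ be any admissible tuple, with value $v$. The output of Algorithm \ref{alg} lies in $\St$ and satisfies
\[
\E\,\mF(Y)\ \ge\ \frac v2 .
\]
The same holds with a real standard Gaussian vector in Step 1. In particular,
\[
\tfrac12v^*\le\mF_{\max}\le v^* .
\]
\end{theorem}

\begin{proof}
We may assume $v>0$. By \eqref{polar} and Theorem \ref{thm:kh},
\begin{equation}\label{lower}
\E\langle Y,\mA B(\xi)\rangle=\E\|W(\xi)\|_*\ge\frac1{\sqrt2}\sum_a\langle\mA B_a,B_a\rangle=\frac v{\sqrt2}.
\end{equation}
The coefficients are uncorrelated with mean zero and variance one, so $\E\,\mF(B(\xi))=v$. Since $\mA\succeq0$, the Cauchy--Schwarz inequality gives, as in \cite{CWP},
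\begin{equation}\label{cs}
\big(\E\langle Y,\mA B(\xi)\rangle\big)^2\le\E\,\mF(Y)\cdot\E\,\mF(B(\xi))=v\,\E\,\mF(Y).
\end{equation}
Combining \eqref{lower} and \eqref{cs} proves the bound. The Gaussian case is identical. The last statement follows by taking an optimal tuple.
\end{proof}

We add three remarks. Firstly, the tuple need not be optimal, so the guarantee degrades only in proportion to the error in Step 0. Secondly, suppose that $v\ge(1-\epsilon)v^*$ with $0<\epsilon<1/2$. Since $\mF(Y)\le v^*$, each sample satisfies $\mF(Y)\ge(1/2-\epsilon)v^*$ with probability at least $\epsilon/2$. The best of $\lceil2\epsilon^{-1}\log(1/\beta)\rceil$ independent samples therefore does so with probability at least $1-\beta$. Thirdly, $Y$ can serve as the initial point of any feasible method, such as the Barzilai--Borwein-like method of \cite{JD} applied to $-\mF$. The guarantee is retained if the best iterate is returned.

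\subsection{Removing the randomness}

A random vector $\zeta\in\{-1,1\}^r$ is called \emph{$2k$-wise independent} if every set of at most $2k$ of its coordinates is uniformly distributed. The proof of Lemma \ref{lem:frob} uses full independence. The next lemma, proved in Appendix \ref{app:kwise}, shows that little is lost under bounded independence.

\begin{lemma}\label{lem:kwise}
For every $\eta>0$ there is an integer $k\ge2$, depending only on $\eta$, with the following property. For all real matrices $W_1,\dots,W_r$ of a common size and every $2k$-wise independent $\zeta$,
\[
\E\|W(\zeta)\|_*\ \ge\ (1-\eta)\,\E\|W(\xi)\|_* .
\]
\end{lemma}

\begin{theorem}\label{thm:det}
For each fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm which, given $n\ge p$ and a rational $\mA\succeq0$, returns a rational $Y\in\St$ with $\mF(Y)\ge(1/2-\epsilon)v^*$.
\end{theorem}

\begin{proof}
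Fix $\eta\in(0,1)$ with $(1-\eta)^5\ge1-2\epsilon$, and take $k$ from Lemma \ref{lem:kwise}. Compute a rational admissible tuple of length $r\le np$ and value $v\ge(1-\eta)v^*$. By \cite{ABI}, a $2k$-wise independent $\zeta$ that is uniform on a list of $r^{O(k)}$ sign vectors can be constructed in polynomial time. For each vector in the list, compute a rational $Y(\zeta)\in\St$ with
\[
\langle Y(\zeta),W(\zeta)\rangle\ge(1-\eta)\|W(\zeta)\|_* .
\]
Appendix \ref{app:bits} explains these two finite precision computations.

Lemma \ref{lem:kwise} and Theorem \ref{thm:kh} give $\E\langle Y(\zeta),\mA B(\zeta)\rangle\ge(1-\eta)^2v/\sqrt2$. Inequality \eqref{cs} needs only pairwise independence. Hence
\[
\E\,\mF(Y(\zeta))\ge\tfrac12(1-\eta)^4v\ge(\tfrac12-\epsilon)v^*,
\]
and it suffices to return the best $Y(\zeta)$.
\end{proof}

Table \ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
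\caption{Dimension-free guarantees for problem \eqref{prob}}\label{tab}
\medskip
\begin{tabular}{lcl}
\hline
feasible point & guaranteed ratio & source\\
\hline
an arbitrary strict local maximizer & $0$ & \S\ref{sec:fail}\\
QR factor of the gradient at a sample & $0$ & \S\ref{sec:fail}\\
polar factor of a Gaussian sample & $1/3$ & \cite{CWP}\\
rounding through the complex field & $1/(2\sqrt2)$ & \cite{NRV}\\
polar factor of the gradient at a sample & $1/2$ & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\section{Several extensions}\label{sec:ext}

We first consider multiple orthogonality constraints, as in \cite[problem (1.2)]{JD}.

\begin{proposition}\label{prop:multi}
Let $\mathcal M$ be a finite product of real or complex Stiefel manifolds, and let $\mF$ be a positive semidefinite real quadratic form on the product of their ambient spaces. Call a tuple admissible if \eqref{adm} holds in every factor, and apply $\mP$ in each factor. Then Theorem \ref{thm:main} holds for the maximization of $\mF$ on $\mathcal M$.
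\end{proposition}

\begin{proof}
Identify a point of the product space with a block diagonal matrix. Admissibility then becomes \eqref{adm}. Nuclear norms add over the blocks, so $\langle\mP(W),W\rangle=\|W\|_*$ still holds. Thus \eqref{lower} and \eqref{cs} are unchanged.
\end{proof}

A generalized constraint $X^*HX=K$ with $H,K\succ0$ reduces to a Stiefel constraint by the substitution $X=H^{-1/2}\widetilde XK^{1/2}$. Linear terms are also covered, provided that the quadratic polynomial $\mF$ is nonnegative on the whole ambient space. Its homogenization $s^2\mF(X/s)$ is then a positive semidefinite form in $(X,s)$. On $\mathcal M\times\mathcal S_{1,1}$ this form equals $\mF(sX)$, and $sX\in\mathcal M$.

For indefinite forms we use a dual shift, in the spirit of Nesterov's bounds for the cube \cite{Nes}.

\begin{proposition}\label{prop:indef}
Let $\mF$ be any quadratic form on $\R^{n\times p}$. Let $v^-$ and $v^+$ be the least and greatest values of admissible tuples with $\sum_aB_a^{\T}B_a=I_p$. Then
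\[
v^-\ \le\ \min_{\St}\mF\ \le\ \frac{v^-+v^+}2\ \le\ \max_{\St}\mF\ \le\ v^+ .
\]
\end{proposition}

\begin{proof}
The outer inequalities are clear. If $p<n$, regard $\mF$ as a function of the first $p$ columns of an $n$-by-$n$ matrix. This leaves its extrema on the manifold unchanged. It also leaves $v^\pm$ unchanged. In one direction, we truncate a square tuple. In the other, we pad a rectangular tuple with zero columns and append the matrices
\[
(n-p)^{-1/2}S^{1/2}e_ie_l^{\T},\qquad 1\le i\le n,\quad p<l\le n,
\]
where $S=I_n-\sum_aB_aB_a^{\T}$ has trace $n-p$ and $e_i$ are the coordinate vectors. So we may assume $p=n$. Both constraints in \eqref{adm} are then equalities, as their traces agree.

The semidefinite program for $v^-$ has the positive definite feasible point $\Gamma=I/n$. By duality, there are symmetric $\Lambda,\Lambda'$ with $\tr\Lambda+\tr\Lambda'=v^-$ such that
\[
\widetilde\mF(X)=\mF(X)-\tr(\Lambda XX^{\T})-\tr(\Lambda'X^{\T}X)
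\]
is positive semidefinite. On orthogonal matrices $\widetilde\mF=\mF-v^-$, and a tuple attaining $v^+$ has $\widetilde\mF$-value $v^+-v^-$. Algorithm \ref{alg}, applied to $\widetilde\mF$ and this tuple, gives $\E\,\mF(Y)-v^-\ge(v^+-v^-)/2$. This proves the third inequality. The second follows by considering $-\mF$.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

The first two subsections record, in the setting of \eqref{prob}, the known obstructions that Theorems \ref{thm:main} and \ref{thm:det} match. The third justifies the zero entries of Table \ref{tab}.

\subsection{The gap of the relaxation}\label{sec:gap}

We use the real version of an example of Haagerup and Itoh \cite{HI}; see also \cite{HM}. Let $r=2k+1$, $n=p=\binom rk$ and $\rho=\binom{2k}k$. Let $C_a$ be the matrix of the map $\omega\mapsto e_a\wedge\omega$ from $\bigwedge^k\R^r$ to $\bigwedge^{k+1}\R^r$, in the standard bases. Then
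\[
\sum_aC_a^{\T}C_a=\sum_aC_aC_a^{\T}=(k+1)I_n,\qquad\langle C_a,C_b\rangle=\rho\,\delta_{ab}.
\]
For a unit vector $x$, a rotation of $\R^r$ shows that $C(x)$ has the same singular values as $C_1$. Hence $\|C(x)\|_*=\rho\|x\|_2$ for all $x$.

Take $\mF(X)=\sum_a\langle C_a,X\rangle^2$. By \eqref{polar},
\[
\mF_{\max}=\max_{\|x\|_2=1}\|C(x)\|_*^2=\rho^2 .
\]
The admissible tuple $B_a=C_a/\sqrt{k+1}$ has value $r\rho^2/(k+1)$. Therefore
\[
\frac{\mF_{\max}}{v^*}\le\frac{k+1}{2k+1}\longrightarrow\frac12 .
\]
With Theorem \ref{thm:main}, this shows that the infimum of $\mF_{\max}/v^*$ over all nonzero instances of \eqref{prob} is exactly $1/2$.

For a standard Gaussian $g$ we have $\E\|C(g)\|_*\le\rho\sqrt r$, while $\sum_a\langle C_a,B_a\rangle=r\rho/\sqrt{k+1}$. The ratio is at most $\sqrt{(k+1)/(2k+1)}$. This completes the sharpness statement of Theorem \ref{thm:kh}.

\subsection{The approximation threshold}

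Bri\"et, Regev and Saket \cite{BRS} proved the following. For every $\epsilon>0$, it is NP-hard to approximate within a factor greater than $1/\sqrt2+\epsilon$ the norm
\[
\|\mathcal L\|=\max\{\|\mathcal L(z)\|_*:\ z\in\mathbb C^m,\ \|z\|_2=1\}
\]
of a given linear map $\mathcal L:\mathbb C^m\to\mathbb C^{d\times d}$.

\begin{theorem}\label{thm:threshold}
If $\mathrm P\ne\mathrm{NP}$, the supremum of the constant ratios attainable for \eqref{prob} by deterministic polynomial-time algorithms is $1/2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:det} attains every ratio below $1/2$. For the converse, given $\mathcal L$, let $\mathcal L_{\R}:\R^{2m}\to\R^{2d\times2d}$ send $(x,y)$ to the real form \eqref{realform} of $\mathcal L(x+\mathrm iy)$. Take $n=p=2d$ and $\mF(X)=\|\mathcal L_{\R}^*X\|_2^2$. By \eqref{polar},
\[
\mF_{\max}=\max_{\|u\|_2=1}\|\mathcal L_{\R}u\|_*^2=4\|\mathcal L\|^2 .
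\]
A constant ratio $\alpha>1/2$ for \eqref{prob} would thus give the ratio $\sqrt\alpha>1/\sqrt2$ for $\|\mathcal L\|$.
\end{proof}

\subsection{Local maximizers and the QR scheme}\label{sec:fail}

Let $n=p=4$, $D=\operatorname{Diag}(1,1,-1,-1)$ and $\mF(X)=\delta(\tr X)^2+(\tr DX)^2$ with $\delta>0$. For small skew-symmetric $\Omega$, we have $\tr(De^{\Omega})=O(\|\Omega\|_{\F}^2)$, and so
\[
\mF(e^{\Omega})=16\delta-4\delta\|\Omega\|_{\F}^2+O(\|\Omega\|_{\F}^4).
\]
Thus $I_4$ is a strict local maximizer with value $16\delta$. The point $D$ lies in the same connected component and has value $16$.

Next let $n=p=2$ and $\mF(X)=\langle C,X\rangle^2$, where $C=\left[\begin{smallmatrix}\delta&1\\0&\delta\end{smallmatrix}\right]$. For an admissible tuple and a unit vector $x$, the matrix $B(x)$ has spectral norm at most one. Hence $v^*=\|C\|_*^2\ge1$, and the single matrix $\mP(C)$ is an optimal tuple. For this tuple, $\mA B(\xi)$ is a nonzero multiple of $C$. Its orthogonal QR factor, normalized by a positive triangular diagonal, is $\pm I_2$ and has value $4\delta^2$. So the projection in Step 2 cannot be replaced by the QR scheme.

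\section{Conclusion}

For positive semidefinite quadratic maximization on the real Stiefel manifold, one gradient projection from a sample of the standard relaxation attains the ratio $1/2$ in expectation. No deterministic polynomial-time method has a larger constant worst-case ratio unless $\mathrm P=\mathrm{NP}$. For this class of objectives, this answers the worst-case form of the question in \cite{JD}. The proof rests on the sharp Khintchine inequality of Theorem \ref{thm:kh}.

The optimality statement concerns the class \eqref{prob} as a whole, and special objectives may allow larger ratios. We make no claim about the fastest way to attain the ratio, since Step 0 involves a semidefinite program of order $np$. Our argument also does not decide whether the ratio $1/(2\sqrt2)$ of \cite{NRV} for general real bilinear forms can be raised to $1/2$, because \eqref{cs} requires positive semidefiniteness.

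\appendix

\section{Proof of Lemma \ref{lem:kwise}}\label{app:kwise}

We use Buchholz's moment inequality \cite{Buc}: for real symmetric $V_1,\dots,V_r$ and every integer $j\ge0$,
\begin{equation}\label{buch}
\E\tr V(\xi)^{2j+2}\le(2j+1)!!\ \tr\Big(\sum_aV_a^2\Big)^{j+1}.
\end{equation}

By \eqref{dil}, we may assume that the $W_a$ are symmetric of order $d$. Put $\mu=\E\|W(\xi)\|_*$. Take $R$ and $Z_a$ from Lemma \ref{lem:fac} with $\sqrt2(1+\delta)=2$, and let
\[
H=\Big(R\sum_aZ_a^2\,R\Big)^{1/2},
\]
with eigenvalues $h_1,\dots,h_d$. By \eqref{fac},
\[
\tr H=\Big\|\Big(\sum_aZ_a^2\Big)^{1/2}R\Big\|_*\le\Big(\sum_a\|Z_a\|_{\F}^2\Big)^{1/2}\|R\|_{\F}\le2\mu .
\]
For symmetric $W$ and $t>0$, define $\psi_t(W)=\tr\big(W^2(t^2I+W^2)^{-1}\big)$. Then
\begin{equation}\label{integral}
\|W\|_*=\frac2\pi\int_0^\infty\psi_t(W)\,dt .
\end{equation}
Fix $K\ge1$, and put
\[
N(t)=\#\{i:h_i>Kt\},\qquad\theta(t)=\sum_{i:\,h_i\le Kt}\frac{h_i^2}{K^2t^2}.
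\]
Integrating term by term gives
\begin{equation}\label{budget}
\int_0^\infty N(t)\,dt=\int_0^\infty\theta(t)\,dt=\frac{\tr H}K\le\frac{2\mu}K .
\end{equation}
We compare $\E\psi_t(W(\xi))$ and $\E\psi_t(W(\zeta))$ for each fixed $t$.

\emph{Removing the large directions.} Let $P$ be the spectral projector of $H$ for the eigenvalues at most $Kt$, and let $S=\sum_a(PW_aP)^2$. By \eqref{lyap}, $\|PW_aP\|_{\F}\le\|PRZ_a\|_{\F}$. Hence
\[
\tr S\le\tr(PH^2)=K^2t^2\theta(t).
\]
In particular, $S$ has at most $\theta(t)$ eigenvalues above $K^2t^2$, and their eigenvectors lie in the range of $P$. Let $Q$ be $P$ minus the projector onto these eigenvectors. Then $c:=d-\rank Q\le N(t)+\theta(t)$. The matrices $V_a=QW_aQ/(Kt)$ satisfy
\begin{equation}\label{small}
\sum_aV_a^2\preceq\frac{QSQ}{K^2t^2}\preceq I,\qquad s:=\tr\sum_aV_a^2\le\theta(t).
\end{equation}

For any symmetric $W$, the matrix $W-QWQ$ has rank at most $2c$. The decreasingly ordered singular values therefore satisfy $\sigma_{i+2c}(W)\le\sigma_i(QWQ)\le\sigma_i(W)$. Since $x^2/(t^2+x^2)$ increases on $[0,\infty)$ and is at most one,
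\begin{equation}\label{compress}
\psi_t(QWQ)\le\psi_t(W)\le\psi_t(QWQ)+2N(t)+2\theta(t).
\end{equation}

\emph{Matching moments.} Suppose $s>0$. Define a probability measure $\nu_\xi$ on $\R$ by
\[
\int\phi\,d\nu_\xi=s^{-1}\,\E\tr\big(V(\xi)^2\phi(V(\xi))\big),
\]
and define $\nu_\zeta$ in the same way. Put $j=k-1$. By $2k$-wise independence, the two measures have the same moments of orders $0,\dots,2j$. By \eqref{buch} and \eqref{small}, their moment of order $2j$ is at most $(2j+1)!!$. Taylor's formula for the cosine then gives, for all real $\lambda$,
\[
\Big|\int\cos(\lambda x)\,d(\nu_\xi-\nu_\zeta)\Big|\le\min\Big\{2,\ \frac{2(2j+1)\lambda^{2j}}{2^j\,j!}\Big\}=:b_j(\lambda).
\]
Now $(1+K^2x^2)^{-1}=\int_0^\infty e^{-u}\cos(Kux)\,du$, and
\[
\E\psi_t(QW(\xi)Q)=K^2s\int(1+K^2x^2)^{-1}\,d\nu_\xi ,
\]
with the same formula for $\zeta$. Consequently,
\begin{equation}\label{match}
\big|\E\psi_t(QW(\xi)Q)-\E\psi_t(QW(\zeta)Q)\big|\le K^2\gamma\,\theta(t),
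\qquad\gamma:=\int_0^\infty e^{-u}b_j(Ku)\,du .
\end{equation}
This also holds when $s=0$. The number $\gamma$ depends only on $K$ and $k$. For fixed $K$, it tends to zero as $k\to\infty$, by dominated convergence.

\emph{Integrating over $t$.} From \eqref{compress} and \eqref{match},
\[
\E\psi_t(W(\zeta))\ge\E\psi_t(W(\xi))-2N(t)-(2+K^2\gamma)\,\theta(t).
\]
Using \eqref{integral} and \eqref{budget}, we obtain
\[
\E\|W(\zeta)\|_*\ge\Big(1-\frac8K-2K\gamma\Big)\mu .
\]
Choose $K\ge16/\eta$, and then $k$ so large that $2K\gamma\le\eta/2$. \qed

\section{Some details on finite precision}\label{app:bits}

The feasible set of \eqref{sdp} lies in the Frobenius ball of radius $p$. In the space of symmetric matrices, it contains a ball of radius $1/\mathrm{poly}(n)$ around $I/(2n)$. Since $I/n$ is feasible, $v^*\ge\tr\mA/n\ge\|\mA\|_{\F}/n$. The ellipsoid method \cite{GLS} therefore finds, in polynomial time, a feasible $\Gamma$ of value at least $(1-\eta/3)v^*$. The matrix $(1-\eta/3)\Gamma$ has slack at least $(\eta/3)I$ in both constraints of \eqref{adm}. Approximate its square root by a rational matrix, with entrywise error $\eta/\mathrm{poly}(n)$. The columns of that matrix, reshaped to size $n$-by-$p$, form an admissible tuple of value at least $(1-\eta)v^*$.

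For a rational $W\neq0$, an approximate singular value decomposition gives, to any inverse polynomial accuracy, a point $Y'\in\St$ with $\langle Y',W\rangle\ge(1-\eta/2)\|W\|_*$. By Householder QR factorization, $Y'$ consists of the first $p$ columns of a product of $p$ reflections $I-2uu^{\T}/(u^{\T}u)$, up to column signs. Rounding the vectors $u$ to rational vectors keeps each reflection exactly orthogonal. We thus obtain a rational $Y\in\St$ within spectral distance $\eta/2$ of $Y'$, and it satisfies $\langle Y,W\rangle\ge(1-\eta)\|W\|_*$.

\end{document}
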